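# A counterexample and a short corrected convergence proof for distributed learning automata solving the stochastic shortest path problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper examines the theorem of Beigy and Meybodi that their distributed learning automata algorithm finds the unique shortest path of a stochastic graph with probability arbitrarily close to one. The theorem is false for the algorithm as printed: on a three-node graph, for all parameter values, the shortest path is never rewarded with probability at least 1/5. We change the reward test and prove the claimed conclusion for the corrected algorithm. This result covers every finite graph with a unique shortest path and independent positive edge samples of finite mean. It requires a small learning parameter, a stopping threshold in (1/2, 1), and a large iteration limit. The only outside result used in its proof is the strong law of large numbers.

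*Keywords:* Distributed learning automata, stochastic graph, shortest path problem, dynamic threshold, coupling

## 1. Introduction

In many routing problems the cost of a link is random and can be learned only by using the link. Such a network is modeled by a *stochastic graph*: a finite directed graph $G=(V,E)$ with $n$ nodes and no self-loops, in which each edge carries an unknown distribution on $(0,\infty)$ with finite mean. Every traversal of an edge returns a fresh independent sample. Let $\Pi$ be the set of simple paths from a source $v_s$ to a destination $v_d\ne v_s$. The *stochastic shortest path problem* (SSPP) asks for the path $\pi^*\in\Pi$ of least expected length.

Beigy and Meybodi [1] gave an algorithm for the SSPP based on distributed learning automata (DLA). Their Theorem 1 asserts that, when $\pi^*$ is unique, the algorithm finds it with probability arbitrarily close to one. Their proof aims to show that the probability of choosing $\pi^*$ tends to one.

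**We do not prove that theorem as stated, because it is false.** We prove the following instead.

1. On a three-node graph, no parameter values make the algorithm of [1] succeed with probability above $9/10$, whether it returns its last path or its most probable path (Theorem 1).
2. After a change to the reward test alone, the claimed conclusion holds for every stochastic graph with a unique shortest path. The learning parameter must be small, the stopping threshold in $(1/2,1)$, and the iteration limit large (Theorem 2). Cycles, dead ends, unbounded lengths and all the learning-rate schedules of [1] are allowed.
3. The failure is not special to our example. On every graph with a unique shortest path, at least two paths and no dead ends, the probability that the original automata converge to $\pi^*$ tends to zero with the learning parameter (Theorem 3).

The argument in [1] uses five lemmas and the convergence theory of the linear reward-inaction scheme. Our proof of Theorem 2 fixes part of the randomness in advance, independently of the learning parameter. Once the strong law has been applied to that part, the analysis of the run is deterministic.

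Section 2 reviews related work, and Section 3 describes the automata. Section 4 gives the two algorithms, the counterexample and the convergence proof. Section 5 discusses the original threshold, Section 6 treats the cost of the correction, and Section 7 concludes.

## 2. Related work

DLA algorithms for the SSPP were analyzed by martingale methods in [2, 3] and by a sampling argument in [1]. Our negative results concern only the algorithm printed in [1].

Rewarding the action with the best current estimate is the idea behind the estimator and pursuit automata of Thathachar and Sastry [4]. Misra and Oommen applied pursuit automata to shortest paths [5]. We follow the usual plan of a pursuit proof [6]: sample every action often, conclude that the estimates are correctly ordered, and then use monotonicity. Obtaining the early samples from a small learning parameter is also the purpose of Lemma 3 of [1].

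Martin and Tilak [7] pointed out that the estimates must be correctly ordered at all later times simultaneously, which earlier proofs had not ensured. For a single automaton with binary rewards and a decreasing rate, they addressed this with Hoeffding's inequality and moment generating functions. Zhang et al. [8] treated an absorbing pursuit scheme using submartingales and regular functions.

A similar difficulty is known in ant colony optimization. Horoba and Sudholt [9] showed that a lucky sample can mislead a best-so-far rule on the SSPP. Gutjahr [10] and Doerr et al. [11] re-evaluate the best-so-far solution, and our correction applies that idea. The coupling in Lemma 2 is the classical splitting construction associated with Doeblin; see [12]. Our contributions are the two negative results and the short form that this coupling gives to the pursuit argument for a DLA.

## 3. Distributed learning automata

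A DLA places an automaton at each node $u$. Its actions are the outgoing edges $(u,z)$, and their probabilities $p_{uz}$ are initially uniform.

A *walk* starts at $v_s$. At a node $u$, the *enabled* set $S$ consists of the successors not yet visited. The walk moves to $z\in S$ with the *step probability* $p_{uz}/p_u(S)$, where $p_u(S)=\sum_{y\in S}p_{uy}$. It ends at $v_d$, or at a *dead end* if $S$ is empty. There are finitely many walks, and those ending at $v_d$ are the paths in $\Pi$.

As in [1], the iterations are numbered $k=2,3,\ldots$, and iteration $k$ draws one walk $\pi_k$. Let $q_w(k)$ be the probability of the walk $w$ at the start of iteration $k$, which is the product of its step probabilities. Write $q_w^0=q_w(2)>0$.

The learning rate is

$$a_k=\frac{a}{b+\eta k},\qquad 0<a<1\le b,\quad 0\le\eta\le1. \tag{1}$$

When a path is *rewarded*, each automaton on it applies the linear reward-inaction rule within its enabled set [1, 13]. If the automaton at $u$ chose $y$ from $S$, then

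$$p_{uz}\leftarrow(1-a_k)\,p_{uz}+a_k\,p_u(S)\,\mathbf 1[z=y]\qquad(z\in S). \tag{2}$$

All other entries are unchanged. This update preserves $p_u(S)$ and moves each entry by at most $a_k\le a$. Without a reward, no entry changes.

## 4. Algorithms for finding the stochastic shortest path

Both algorithms repeat three steps.

1. Draw $\pi_k$ and sample its edges. Let $L_k$ be the total sampled length.
2. If $\pi_k$ reaches $v_d$ and passes the reward test, reward it.
3. Stop if $q_{\pi_k}(k+1)\ge P_{pop}$ or $k+1\ge K$.

They differ only in the reward test.

> **Algorithm 1 (the test of [1]).** Initially $T_2=\infty$, and $\bar L_1$ is the average length of some randomly traversed paths. When $\pi_k$ reaches $v_d$, put
> $$\bar L_k=\Big(1-\frac1k\Big)\bar L_{k-1}+\frac1kL_k .$$
> Reward $\pi_k$ if $\bar L_k<T_k$, and set $T_{k+1}=\min\{T_k,\bar L_k\}$. After a dead end, both quantities are carried over unchanged.

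> **Algorithm 2 (the corrected test).** For each edge, keep the average of all its samples, including those of the current iteration. Let $\hat L(\pi)$ be the sum of these averages along $\pi$, and let $\sigma$ be the most recently rewarded path. Reward $\pi_k$ if no path has been rewarded yet or if $\hat L(\pi_k)\le\hat L(\sigma)$.

The threshold in Algorithm 2 is thus the *current* estimate of the best path so far. It can rise again after a lucky sample.

The pseudo-code in [1] does not specify how the returned path is identified. The accompanying text points to the most probable path, while the stopping test refers to the last one. Theorems 1 and 2 hold under both conventions. Statements about all $k$, or about $k\to\infty$, refer to the run with Step 3 omitted.

### 4.1. An illustrative counterexample

Let $G_0$ have the nodes $v_s,u,v_d$ and the edges in Table 1.

*Table 1: The edge lengths of $G_0$.*

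| Edge | Distribution | Mean |
|---|---|---|
| $(v_s,u)$ | uniform on $(5,6)$ | 5.5 |
| $(u,v_d)$ | uniform on $(5,6)$ | 5.5 |
| $(v_s,v_d)$ | uniform on $(0,1)$ with probability $2/5$, otherwise uniform on $(18,19)$ | 11.3 |

The unique shortest path is $\pi^*=(v_s,u,v_d)$, with expected length 11.

**Theorem 1.** *Run Algorithm 1 on $G_0$ with any $a,b,\eta$ as in (1), any $P_{pop}$ and $K$, and any number of initial paths. With probability at least $1/5$, the path $\pi^*$ is never rewarded and $q_{\pi^*}(k)<1/2$ for all $k\ge3$. The algorithm returns $\pi^*$ with probability at most $9/10$.*

*Proof.* For $k\ge3$ we have $\bar L_{k-1}\ge T_k$, and $\bar L_k$ is a convex combination of $\bar L_{k-1}$ and $L_k$. A reward at iteration $k$ therefore requires $L_k<T_k$.

Let $F$ be the event that iteration 2 chooses the direct edge and observes a length below 1. Then $\mathbb P[F]=\frac12\cdot\frac25=\frac15$. On $F$ the direct edge is rewarded, since $T_2=\infty$. Every path sample is below 19, so $\bar L_1<19$ and

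$$T_k\le T_3=\frac{\bar L_1+L_2}{2}<10\qquad(k\ge3).$$

Every sample of $\pi^*$ exceeds 10. Hence, on $F$, the path $\pi^*$ is never rewarded, and $q_{\pi^*}(k)\le(1-a_2)/2$ for all $k\ge3$. In particular, the most probable path at termination is the wrong one.

Suppose instead that the last path is returned, and condition on $F$. If $P_{pop}\le1/2$, the run stops after iteration 2 with the direct edge. If $P_{pop}>1/2$, then $\pi^*$ never reaches $P_{pop}$. It can then be returned only if it is drawn in the last iteration allowed by $K$, which has conditional probability at most $1/2$. So the algorithm fails with probability at least $1/10$. □

The example also locates an error in [1]. The proof of Lemma 5 there asserts that the threshold decreases to the least expected path length. On $F$, the threshold stays below 10 while that length is 11.

### 4.2. Analytical study of the corrected algorithm

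**Theorem 2.** *Let $G$ be a stochastic graph with a unique shortest path $\pi^*$. Fix $b\ge1$, $\eta\in[0,1]$, $P_{pop}\in(1/2,1)$ and $\varepsilon>0$. There is $a^*\in(0,1)$ such that, for every $a\in(0,a^*)$, Algorithm 2 has the following properties.*

1. *With probability greater than $1-\varepsilon$, $q_{\pi^*}(k)\to1$.*
2. *For all sufficiently large $K$, depending on $a$, it returns $\pi^*$ with probability greater than $1-\varepsilon$.*

We need two elementary lemmas, both valid for either reward test. The first says that little changes in a bounded time when $a$ is small.

**Lemma 1.** *Fix $\theta\in(0,1)$ and $c>1/2$. For every $N$ there is $\alpha(N)>0$ such that, if $a<\alpha(N)$, the following hold in every run at all times $k\le N$:*

- *$q_\pi(k)\ge\theta q^0_\pi$ for every path $\pi$;*
- *every step chosen from two or more enabled actions has probability less than $c$.*

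*Proof.* These are finitely many inequalities between continuous functions of the entries $p_{uz}$. All of them hold strictly at the uniform starting point. Up to time $N$, each entry has moved by at most $Na$. □

The second lemma lets us prescribe some of the chosen paths in advance.

**Lemma 2.** *Fix $\theta\in(0,1)$. Let $Z_2,Z_3,\ldots$ be independent labels, each equal to the path $\pi$ with probability $\theta q^0_\pi$ and blank with the remaining probability. The run can be constructed so that*

$$Z_k=\pi\ \text{ and }\ q_\pi(k)\ge\theta q_\pi^0\quad\Longrightarrow\quad\pi_k=\pi. \tag{3}$$

*Proof.* Given the past, put $r_\pi=\theta q_\pi^0$ for each path with $q_\pi(k)\ge\theta q^0_\pi$, and put $r_w=0$ for every other walk. Let $r=\sum_w r_w\le\theta$. If $Z_k$ is a path with $r_{Z_k}>0$, choose it. Otherwise, which happens with probability $1-r$, use fresh randomness to choose $w$ with probability $(q_w(k)-r_w)/(1-r)$. In total, $w$ is chosen with probability $q_w(k)$, as required. □

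When the left side of (3) holds, we say that the label is *obeyed*.

*Proof of Theorem 2.* Use the lemmas with $\theta=1/2$ and $c=P_{pop}$. Let $\Delta>0$ be the gap between the two smallest expected path lengths, or 1 if there is only one path.

**Fixing the randomness.** Draw all the labels in advance. Independently, draw for each edge the sequence of lengths that its successive traversals will return. None of these variables depends on $a$. By the strong law of large numbers, almost surely:

- **(A)** There is a least $M\ge1$ such that, for every edge and every $m\ge M$, the average of its first $m$ lengths is within $\Delta/(2n)$ of its mean.
- **(B)** Every path occurs among the labels with a positive limiting frequency.

Let $N$ be the least index such that $Z_2,\ldots,Z_{N-2}$ contain every path at least $M$ times and $Z_{N-1}=\pi^*$. This random variable is almost surely finite and does not depend on $a$. Hence the event

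$$H_a=\{\text{(A) and (B) hold, and } a<\alpha(N)\}$$

has probability tending to 1 as $a\to0$. Choose $a^*$ so that $\mathbb P[H_a]>1-\varepsilon$ for all $a<a^*$, and fix an outcome in $H_a$.

**From time $N$ on, only $\pi^*$ is rewarded.** By Lemma 1, all nonblank labels up to time $N$ are obeyed. So every path has been traversed at least $M$ times before iteration $N-1$. A path has fewer than $n$ edges. By (A), from that iteration on, every $\hat L(\pi)$ differs from the expected length of $\pi$ by less than $\Delta/2$. Thus $\pi^*$ has the strictly smallest estimate forever.

The path $\pi^*$ is chosen in iteration $N-1$, becomes $\sigma$, and is never replaced. Consequently, for $k\ge N$, the walk $\pi_k$ is rewarded if and only if $\pi_k=\pi^*$.

**Convergence.** Call a step an *exit* if it leaves $\pi^*$ after the walk has followed $\pi^*$ from the source to the current node. Every walk other than $\pi^*$ contains an exit. An exit has the same enabled set as the step of $\pi^*$ that it replaces. By (2), its step probability $y(k)$ therefore satisfies

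$$y(k)=y(N)\prod_{\substack{N\le j<k\\ \pi_j=\pi^*}}(1-a_j)\qquad(k\ge N). \tag{4}$$

No exit probability increases after time $N$, so $q_{\pi^*}(k)\ge q_{\pi^*}(N)\ge q^0_{\pi^*}/2$. Hence every label $\pi^*$ is obeyed, at all times.

By (B), the $i$th such label occurs at a time $k_i=O(i)$. Then (1) gives $\sum_i a_{k_i}=\infty$, so the product in (4) tends to zero. Thus $q_w(k)\to0$ for every walk $w\ne\pi^*$, which proves the first claim.

**Stopping.** By Lemma 1 and (4), every exit has probability below $P_{pop}$ at all times. So no walk other than $\pi^*$ ever reaches $P_{pop}$. The path $\pi^*$ is chosen infinitely often and $q_{\pi^*}(k)\to1$, so it first passes the $P_{pop}$ test at some finite iteration $\tau$. It is then both the last path and, since $P_{pop}>1/2$, the most probable one.

The algorithm therefore returns $\pi^*$ on $H_a\cap\{\tau<K\}$. As $K\to\infty$, the probability of this event tends to $\mathbb P[H_a]>1-\varepsilon$. □

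If only a correct output is wanted, one can instead keep the reward test of [1] and change the output rule.

**Corollary 1.** *Let $G$ have a unique shortest path, and let $P_{pop}\in(1/2,1)$. Run Algorithm 1 while also recording the edge averages. At termination, return a path minimizing $\hat L$ among those whose edges have all been sampled. The probability that this path is $\pi^*$ tends to 1 as $a\to0$ and $K\to\infty$.*

*Proof.* The claim is trivial if there is only one walk. Otherwise every walk contains a choice between at least two actions. On $H_a\cap\{N\le K\}$, Lemma 1 then shows that the run completes iteration $N-1$. From then on $\pi^*$ has the strictly smallest estimate, since that part of the preceding proof did not use the reward test. □

Here the answer comes from the recorded averages. The corollary says nothing about convergence of the automata.

## 5. Discussions

One might hope to rescue the convergence of Algorithm 1 by excluding distributions like the one in Table 1. The next theorem rules this out for small $a$, which is the regime analyzed in [1]. The running average soon dips below its mean and sets a record that is never broken.

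We use one classical fact [14, Section XII.2]. If $X_1,X_2,\ldots$ are independent and identically distributed with mean zero, and are not almost surely zero, then $\liminf_k(X_1+\cdots+X_k)=-\infty$ almost surely.

**Theorem 3.** *Let $G$ have a unique shortest path and at least two paths, and suppose that every walk reaches $v_d$. Run Algorithm 1 with an initialization of $\bar L_1$ that does not depend on $a$. Then*

$$\sup_k\,\big|q_{\pi^*}(k)-q^0_{\pi^*}\big|\to0\quad\text{in probability as }a\to0 .$$

*In particular, $\mathbb P[q_{\pi^*}(k)\to1]$ tends to 0 as $a\to0$.*

*Proof.* Fix $\varepsilon\in(0,1)$. Let $(W_k,Y_k)$, $k\ge2$, be independent pairs, also independent of $\bar L_1$, where $W_k$ is a path drawn from $q^0$ and $Y_k$ is a sample of its length. Put $\mu=\mathbb E[Y_k]$ and

$$R_k=\frac{\bar L_1+Y_2+\cdots+Y_k}{k}.$$

Two paths have different means, so $Y_k$ is not constant. By the fact above, almost surely $R_k<\mu$ for some $k\ge2$. Hence there are constants $m\ge2$ and $\gamma<\mu$ such that

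$$\mathbb P\Big[\min_{2\le k\le m}R_k\le\gamma\Big]\ge1-\varepsilon. \tag{5}$$

Choose $\theta\in(0,1)$ with $\theta\mu>\gamma$ and $\theta^m\ge1-\varepsilon$. Let $B_2,B_3,\ldots$ be independent Bernoulli variables of mean $\theta$, independent of everything above. By the strong law, there is a constant $N>m$ such that

$$\mathbb P\Big[\frac1k\sum_{j=2}^kB_jY_j>\gamma\ \text{ for all }k\ge N\Big]\ge1-\varepsilon. \tag{6}$$

Apply Lemma 2 with $Z_k=W_k$ when $B_k=1$, and with $Z_k$ blank otherwise. When the label is obeyed, use $Y_k$ as the observed length $L_k$. Otherwise take a fresh sample. Let $a<\alpha(N)$, where $\alpha$ is given by Lemma 1 for this $\theta$ and $c=1$.

With probability at least $1-3\varepsilon$, the events in (5) and (6) occur and $B_2=\cdots=B_m=1$. Assume this. Then $\bar L_k=R_k$ for $2\le k\le m$, so $T_k\le\gamma$ for all $k>m$.

Suppose that a reward occurs at some iteration $k\ge N$, and take the first such $k$. The action probabilities are constant from time $N$ to time $k$, so all nonblank labels up to $k$ are obeyed. Since lengths are positive,

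$$\bar L_k\ge\frac1k\sum_{j=2}^kB_jY_j>\gamma\ge T_k ,$$

which contradicts the reward.

Thus, with probability at least $1-3\varepsilon$, there are fewer than $N$ rewards in total, and no entry ever moves by more than $Na$. Since $N$ does not depend on $a$ and $\varepsilon$ is arbitrary, the first claim follows. The second follows from $q^0_{\pi^*}<1$. □

The successful experiments in [1] do not contradict these results, because their implementation appears to differ from the printed algorithm. The random-graph experiments state $a=0.01$, $b=\eta=1$, $P_{pop}=0.9$ and $K=900{,}000$. For these values, $\sum_{k=2}^Ka_k<0.14$. If the source has two or more successors, every path probability therefore stays below $0.64$, and the printed algorithm runs to its iteration limit. The reported runs take roughly a thousand iterations or fewer. We have not seen the implementation and make no claim about it.

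## 6. Computational complexity of the algorithms

Let $d$ be the largest out-degree. Drawing and rewarding a walk takes $O(nd)$ operations in either algorithm. Algorithm 2 also updates fewer than $n$ edge averages and evaluates two paths, which adds $O(n)$ operations. It stores one path, together with a count and an average for each edge. This is of the same order as the storage for the action probabilities.

The correction therefore preserves the worst-case order of both the memory and the time per iteration. We make no claim about how the numbers of iterations compare.

## 7. Conclusions

The main theorem of [1] fails for the printed algorithm, because its threshold cannot recover from a low running average. Comparing each sampled path with the current estimate of the last rewarded path restores the claimed conclusion on every stochastic graph with a unique shortest path, for small $a$, $P_{pop}\in(1/2,1)$ and large $K$. The proof needs only a coupling and the strong law of large numbers. It gives no practical values for $a^*$ or $K$, and a finite-time analysis remains to be done.

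## References

[1] H. Beigy, M. R. Meybodi, A sampling method based on distributed learning automata for solving stochastic shortest path problem, Knowledge-Based Systems 212 (2021) 106638.

[2] H. Beigy, M. R. Meybodi, Utilizing distributed learning automata to solve stochastic shortest path problems, International Journal of Uncertainty, Fuzziness and Knowledge-Based Systems 14 (5) (2006) 591–615.

[3] M. R. Mollakhalili Meybodi, M. R. Meybodi, Extended distributed learning automata: An automata-based framework for solving stochastic graph optimization problems, Applied Intelligence 41 (3) (2014) 923–940. arXiv:1308.2772.

[4] M. A. L. Thathachar, P. S. Sastry, A new approach to the design of reinforcement schemes for learning automata, IEEE Transactions on Systems, Man, and Cybernetics 15 (1) (1985) 168–175.

[5] S. Misra, B. J. Oommen, Using pursuit automata for estimating stable shortest paths in stochastic network environments, International Journal of Communication Systems 22 (2009) 441–468.

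[6] K. Rajaraman, P. S. Sastry, Finite time analysis of the pursuit algorithm for learning automata, IEEE Transactions on Systems, Man, and Cybernetics, Part B 26 (4) (1996) 590–598.

[7] R. Martin, O. Tilak, On ε-optimality of the pursuit learning algorithm, Journal of Applied Probability 49 (3) (2012) 795–805. arXiv:1106.3355.

[8] X. Zhang, O.-C. Granmo, B. J. Oommen, L. Jiao, A formal proof of the ε-optimality of absorbing continuous pursuit algorithms using the theory of regular functions, Applied Intelligence 41 (2014) 974–985.

[9] C. Horoba, D. Sudholt, Ant colony optimization for stochastic shortest path problems, in: Proceedings of GECCO, 2010.

[10] W. J. Gutjahr, A converging ACO algorithm for stochastic combinatorial optimization, in: Stochastic Algorithms: Foundations and Applications (SAGA), Springer, 2003.

[11] B. Doerr, A. Hota, T. Kötzing, Ants easily solve stochastic shortest path problems, in: Proceedings of GECCO, 2012.

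[12] T. Lindvall, Lectures on the Coupling Method, Wiley, 1992.

[13] M. A. L. Thathachar, B. R. Harita, Learning automata with changing number of actions, IEEE Transactions on Systems, Man, and Cybernetics 17 (6) (1987) 1095–1100.

[14] W. Feller, An Introduction to Probability Theory and Its Applications, Vol. II, 2nd ed., Wiley, 1971.
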